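# Hardness of Asymptotically Optimal Simulation Allocation for Subset Selection under Dependent Sampling

Claude

*Autonomous unpublished manuscript*

Xiong, Juneja, and Fu showed that, for selecting the best of $k$ designs under dependent, non-Gaussian sampling, the rate-optimal budget allocation comes from an optimization problem in one variable. We determine how far this tractability extends when the $m$ designs with the largest sample means are selected. The allocation problem is convex for every $m$ if the outputs are independent, or Gaussian with nonnegative correlations. For general dependent outputs, with $m$ part of the input, we prove that it is NP-hard to find a static allocation attaining a fraction $2^{-(\log k)^{1-\varepsilon}}$ of the optimal decay rate of the probability of false selection, for any fixed $\varepsilon\in(0,1)$. Given the pairwise rate functions, a $(1+\varepsilon)$-approximation can be found in $(k/\varepsilon)^{O(m)}$ steps, and under the Exponential Time Hypothesis the exponent cannot be reduced to $o(m)$. Both lower bounds hold for known, finitely supported outputs that are nondecreasing functions of one common random number.

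---

## 1. Introduction

When simulated designs are compared by their sample means, the probability of false selection typically decays exponentially in the budget, at a rate that depends on how the budget is divided. Glynn and Juneja (2004) showed that maximizing this rate is a concave problem for independent light-tailed outputs. Fu et al. (2007) studied correlated Gaussian outputs. Xiong, Juneja, and Fu, henceforth XJF, removed independence and normality together. Their pairwise rate functions need not be concave. Because every relevant comparison involves the best design, they could still reduce the problem to a search over one variable.

A standard extension is to select the best $m$ designs; see Chen et al. (2008), Gao and Chen (2015), and Zhang et al. (2023). The pairwise analysis of XJF applies to this problem unchanged, so one might expect their optimization method to extend as well. We show that, under standard complexity assumptions, no efficient extension exists. We know of no earlier hardness result for this allocation problem. Our results are the following.

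- With $m$ part of the input, approximating the optimal rate within a factor $2^{(\log k)^{1-\varepsilon}}$ is NP-hard (Theorem 1). In particular, unless P = NP, no polynomial-time algorithm guarantees any constant fraction of the optimal rate.

- Given the pairwise rate functions, a $(1+\varepsilon)$-approximation takes $(k/\varepsilon)^{O(m)}$ steps (Theorem 2(i)). Under the Exponential Time Hypothesis (ETH), an exponent $o(m)$ is impossible (Theorem 3). In this sense the single search variable of XJF must be replaced by order $m$ variables.

- Theorem 1 is a reduction from the minimum monotone satisfying assignment problem for circuits. Given the rate functions, there is also a reduction in the opposite direction (Theorem 2(ii)). Each loses only a constant factor in approximation and a polynomial in size.

Our hard instances use common random numbers with inversion, the coupling that is most favorable for the rate (cf. Dai and Chen 1997). They satisfy Assumptions 1 and 2 of XJF, under which the single-variable reduction is proved. Like XJF, we consider static allocations and selection by sample means, and we treat the distribution as known. The results are worst-case statements, and the instances involve rare events and outputs of very different magnitudes.

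Section 2 formulates the problem and approximates certain rate functions by linear programs. Section 3 proves the inapproximability result, Section 4 treats the dependence on $m$, and Section 5 concludes. Three longer verifications are in the Appendix.

## 2. Problem Formulation & Rate Function Approximation

Replications are i.i.d. copies of $(J_1,\dots,J_k)$, with means $\mu_1,\dots,\mu_k$. The designs are split into a top set $T$ of size $m$ and a bottom set $B$, with $\mu_i>\mu_j$ for $i\in T$ and $j\in B$. Given a budget $n$ and a positive probability vector $p$, design $v$ is evaluated on the first $np_v$ replications, up to rounding. False selection occurs if some design in $T$ has a sample mean no larger than that of some design in $B$.

### 2.1 Notation

An instance is *regular* if every pair $(i,j)\in T\times B$ satisfies Assumptions 1 and 2 of XJF, with $i$ as the better design. For finitely supported outputs it suffices that
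$$P(J_i<\mu_j)>0,\qquad P(J_j>\mu_i)>0,\qquad P(J_i<J_j)>0. \tag{1}$$

Let $\Lambda_{ij}(a,b)=\ln E e^{aJ_i+bJ_j}$. For a positive vector $x$ and a given pair, write $s=\min(x_i,x_j)$ and $S=\max(x_i,x_j)$, and set
$$R_{ij}(x_i,x_j)=\sup_{\lambda\ge0}\Big\{-s\Lambda_{ij}\big(-\tfrac{\lambda}{x_i},\tfrac{\lambda}{x_j}\big)-(x_i-s)\Lambda_{ij}\big(-\tfrac{\lambda}{x_i},0\big)-(x_j-s)\Lambda_{ij}\big(0,\tfrac{\lambda}{x_j}\big)\Big\}. \tag{2}$$
For a regular instance, Theorem 1 of XJF and the union bound show that the probability of false selection is $e^{-n\Gamma(p)+o(n)}$, where
$$\Gamma(p)=\min_{i\in T,\ j\in B}R_{ij}(p_i,p_j).$$
Their Lemmas 2 and 3 give two further properties.

**(P1)** $R_{ij}$ is positively homogeneous of degree one.

**(P2)** $R_{ij}$ does not decrease when its smaller argument is raised, up to the value of the larger.

Let $\Gamma^*=\sup_p\Gamma(p)$. For $A\ge1$, we call $p$ an *$A$-approximation* if $\Gamma(p)\ge\Gamma^*/A$. Write $|x|=\sum_vx_v$, and call $x$ *feasible* if $\Gamma(x)\ge1$. By (P1), maximizing the rate is equivalent to solving
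$$C^*=1/\Gamma^*=\inf\{|x|:\ x\text{ is feasible}\}. \tag{3}$$

Our lower bounds use the following explicit input format.

**Definition 1.** *A table instance consists of the sets $T,B$ and a finite set $\Omega$ of scenarios. Each scenario $\omega$ has a rational output vector $J(\omega)$ and an integer $e(\omega)\ge0$, written in binary. Its probability is proportional to $2^{-e(\omega)}$. The table is comonotone if the scenarios can be ordered so that every $J_v$ is nondecreasing.*

A comonotone table is thus sampled by inverting all marginal distribution functions at the same uniform random number.

### 2.2 Two Convex Cases

Neither non-normality nor positive dependence alone destroys convexity.

**Proposition 1.** *For a regular instance with independent outputs, (3) is a convex program in $x$. For a regular Gaussian instance with nonnegative covariances, it is a convex program in the variables $u_v=1/x_v$.*

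**Proof.** The first claim is the argument of Glynn and Juneja (2004). If $I_v$ is the Cramér transform of $J_v$, then $R_{ij}=\inf_z\{x_iI_i(z)+x_jI_j(z)\}$, which is concave. In the Gaussian case, $R_{ij}\ge1$ reads
$$\sigma_i^2u_i+\sigma_j^2u_j-2\sigma_{ij}\min(u_i,u_j)\le(\mu_i-\mu_j)^2/2.$$
The left side is convex when $\sigma_{ij}\ge0$, and so is the objective $\sum_v1/u_v$. □

### 2.3 Replacing the Rate Function by a Linear Program

Fix a finite $\Omega$, a positive vector $x$, and a pair $(i,j)\in T\times B$. A *deviation* is a pair $(\alpha,\beta)$ of probability distributions on $\Omega$. Here $\alpha$ describes the replications shared by the two designs, and $\beta$ describes those used only by the more heavily sampled one. The resulting sample means are
$$\bar J_v=\frac{s}{x_v}E_\alpha J_v+\Big(1-\frac{s}{x_v}\Big)E_\beta J_v,\qquad v\in\{i,j\}.$$
We identify a scenario with the point mass on it.

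**Lemma 1.** *If $P$ has full support on $\Omega$, then*
$$R_{ij}(x_i,x_j)=\min\big\{s\,\mathrm{KL}(\alpha\|P)+(S-s)\,\mathrm{KL}(\beta\|P):\ \bar J_i\le\bar J_j\big\}.$$

**Proof.** The Gibbs variational formula states that $-\ln E e^{f}=\min_\alpha\{\mathrm{KL}(\alpha\|P)-E_\alpha f\}$. Hence the expression in braces in (2) equals
$$\min_{\alpha,\beta}\big\{s\,\mathrm{KL}(\alpha\|P)+(S-s)\,\mathrm{KL}(\beta\|P)+\lambda(\bar J_i-\bar J_j)\big\}.$$
The minimand is linear in $\lambda$, and is convex and continuous on the compact set of deviations. The minimax theorem gives the claim. □

A *priced table* assigns each scenario a rational price $c(\omega)\ge0$ in place of a probability. We require at least one scenario to be *free*, that is, to have price zero. The price of a deviation is
$$sE_\alpha c+(S-s)E_\beta c.$$
Let $Q_\gamma(x)$ be the least price of a deviation with $\bar J_i\le\bar J_j+\gamma$, over all pairs in $T\times B$, and write $Q=Q_0$. These functions are homogeneous of degree one. They can be evaluated in polynomial time by linear programming.

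**Lemma 2.** *Let a comonotone priced table, a rational $\gamma\in(0,1]$, and an integer $X\ge4$ be given. Call $x^\circ$ a witness if*
$$Q_\gamma(x^\circ)\ge1,\qquad \min_vx^\circ_v\ge1/X,\qquad |x^\circ|\le X.$$
*One can construct in polynomial time a comonotone table instance on the same designs with the following property. If $x^\circ$ is any witness, then the instance is regular with top set $T$, and every $A$-approximation $p$ with $A\le X$ satisfies*
$$Q(p)\ge\frac{1-2/X}{A|x^\circ|}.$$

**Proof.** Let $H$ be an integer exceeding all outputs in absolute value. Add two scenarios, each of price $\bar c=6HX/\gamma$:

- $\omega_-$ has output $-2H$ on $T$ and $-H$ on $B$.
- $\omega_+$ has output $H$ on $T$ and $2H$ on $B$.

The enlarged table $\Omega'$ is comonotone. Its price function $Q'$ is finite and satisfies $Q'\le Q$.

At $x^\circ$, a deviation of price less than 1 gives the new scenarios total weight at most $X/\bar c$ in each sample mean. Moving their mass to a free scenario does not raise the price, and changes each mean by at most $3HX/\bar c=\gamma/2$. Therefore $Q_\gamma(x^\circ)\ge1$ implies $Q'(x^\circ)\ge1$.

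Choose an integer $K\ge X^3|\Omega'|$ that clears the denominators of the prices, and set $P(\omega)=2^{-Kc(\omega)}/Z$. Then
$$\mathrm{KL}(\alpha\|P)=K\ln2\cdot E_\alpha c+\ln Z-\mathrm{Ent}(\alpha).$$
Both $\ln Z$ and the entropy $\mathrm{Ent}(\alpha)$ lie in $[0,\ln|\Omega'|]$. Lemma 1 therefore gives, for every positive probability vector $p$,
$$\Big|\frac{\Gamma(p)}{K\ln2}-Q'(p)\Big|\le X^{-3}. \tag{4}$$

In particular, $\Gamma^*/(K\ln 2)\ge1/|x^\circ|-X^{-3}>0$. This forces $\mu_i>\mu_j$ on $T\times B$, since otherwise $\alpha=\beta=P$ would give rate zero. The scenarios $\omega_\pm$ ensure (1), so the instance is regular. Finally, an $A$-approximation satisfies
$$Q(p)\ge Q'(p)\ge\frac1{A|x^\circ|}-2X^{-3},$$
and $A|x^\circ|\le X^2$ completes the proof. □

By (4), the rate of any given allocation is easy to approximate on these instances. The difficulty will lie in choosing the allocation.

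## 3. Hardness of the Asymptotic Optimization Problem

Dependence can offer two ways to make a comparison reliable. One can keep the two sample sizes nearly equal, so that the common noise cancels. Alternatively, one can sample the noisier design so heavily that its unmatched replications do no harm. We use this choice as an OR gate. The main task is to realize many such gates in a single comonotone distribution while keeping all the other comparisons in $T\times B$ inactive.

### 3.1 Networks of Designs

A *network* has designs $1,\dots,k$, each assigned to side $T$ or side $B$, with $1\in B$ and $2\in T$. Each arc $v\to w$ joins opposite sides, has $v<w$, and is either *strong* or *weak*. Weak arcs end in $B$, and design 1 has no arcs.

Fix an integer $G\ge8$, and put $\eta=1/G$, $M=3G^4$, and $L=G^5$. For $v<w$ on opposite sides, define
$$a_{vw}=\begin{cases}1+\eta&\text{if }v\to w\text{ is a strong arc},\\ 2G&\text{if }v\to w\text{ is a weak arc},\\ 3G^2&\text{if there is no arc}.\end{cases}$$
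Write $Y_v=J_v$ on $T$ and $Y_v=-J_v$ on $B$. A pair on opposite sides is then misordered exactly when $\bar Y_v+\bar Y_w\le0$.

The priced table has free scenarios $\omega_1,\dots,\omega_k$, with
$$Y_v(\omega_z)=\begin{cases}ML^v&\text{if }z<v,\\ -L^v&\text{if }z\ge v\text{ and }z\text{ is on the side of }v,\\ a_{vz}L^z&\text{if }z>v\text{ and }z\text{ is on the opposite side}.\end{cases}$$
It also has two scenarios of price 1:

- In $\omega_0$, we set $Y_2=-L^2$, and $Y_v=ML^v$ for $v\ne2$.
- In $\omega_*$, we set $Y_v=-2L^v$ on $T$, and $Y_v=L^{k+1}$ on $B$.

List $\omega_*$ first, then the $\omega_z$ with $z\in T$ in decreasing order of $z$, then $\omega_0$, then the $\omega_z$ with $z\in B$ in increasing order of $z$. Along this list, an output in $T$ passes through $-2L^v$, $-L^v$, $ML^v$, and the values $a_{vz}L^z$. An output in $B$ passes through $-L^{k+1}$, the values $-a_{vz}L^z$, then $-ML^v$ and $L^v$. Since $1\le a_{vz}\le M\le L$, the table is comonotone. Its entries have $O(k\log G)$ bits.

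**Lemma 3.** *If $Q(x)\ge1$, then:*

*(i) $x_2\ge1$.*

*(ii) $x_w\ge(1-\eta)x_v$ on every strong arc $v\to w$, and $x_w\ge x_v/(2G)$ on every weak arc.*

*(iii) On every strong arc $v\to w$ with $w\in T$, either $x_w\ge G$ or $x_v\ge(1-\eta)x_w$.*

**Proof.** (i) For the pair $\{1,2\}$, take $\alpha=\omega_0$. Take $\beta=\omega_2$ if $x_2\ge x_1$, and $\beta=\omega_1$ otherwise. Then $\bar Y_1+\bar Y_2\le ML-L^2\le0$. The price is $\min(x_1,x_2)$, which must therefore be at least 1.

(ii) Suppose $x_w\le x_v/a_{vw}$, and take $\alpha=\omega_w$ and $\beta=\omega_v$. Then $\bar Y_w=-L^w$ and $\bar Y_v\le(x_w/x_v)a_{vw}L^w\le L^w$. The price is zero, a contradiction. Hence $x_w>x_v/a_{vw}$, which implies both claims.

(iii) Suppose $x_v<(1-\eta)x_w$. Take $\alpha=\omega_w$, and let $\beta$ mix $\omega_w$ and $\omega_*$ so that $(x_w-x_v)\beta(\omega_*)=\eta x_w$. Then $\bar Y_v=(1+\eta)L^w=-\bar Y_w$. The price is $\eta x_w$, so $x_w\ge G$. □

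The next lemma is an approximate converse. Its proof is in the Appendix.

**Lemma 4.** *Let $x\in[1/G,G]^k$ satisfy the following:*

*(i) $x_1=x_2=1$.*

*(ii) $x_w\ge x_v$ on every strong arc $v\to w$, and $x_w\ge x_v/G$ on every weak arc.*

*(iii) $x_w\in\{x_v,G\}$ on every strong arc $v\to w$ with $w\in T$.*

*Then $Q_1(x)\ge1/2$.*

### 3.2 Transformation of a Monotone Circuit

Let $\Phi$ be a circuit with $N$ nodes, each an input or a binary AND or OR gate. Let $\mathrm{opt}(\Phi)\in[1,N]$ be the least number of true inputs in a satisfying assignment. Computing it is the *minimum monotone satisfying assignment* problem (see Alekhnovich et al. 2001). Dinur and Safra (2004) proved that, for every fixed $\varepsilon\in(0,1)$, approximating it within $2^{(\log N)^{1-\varepsilon}}$ is NP-hard.

**Theorem 1.** *From $\Phi$ one can construct in polynomial time a regular comonotone table instance with $k=O(N^3)$ designs, such that any $A$-approximation yields, in polynomial time, a satisfying assignment with at most $28A\cdot\mathrm{opt}(\Phi)$ true inputs.*

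*Consequently, for every fixed $\varepsilon\in(0,1)$, finding a $2^{(\log k)^{1-\varepsilon}}$-approximation on regular comonotone table instances, with $m$ part of the input, is NP-hard.*

**Proof.** *The network.* Put $G=8N$ and $W=6NG$. Represent each gate $g$ by one design $b_g\in B$, and each input by $W$ designs in $B$. An arc to a node means an arc to each of its representatives. Draw a strong arc from design 2 to the output node. For a gate $g$ with arguments $h,h'$, add the following.

- For an AND gate, add a design $t_g\in T$ and strong arcs $b_g\to t_g$, $t_g\to h$, and $t_g\to h'$.
- For an OR gate, add designs $t_g,t'_g\in T$ and $b'_g\in B$. Add strong arcs $b_g\to t'_g$, $b'_g\to t'_g$, $b'_g\to t_g$, and $t_g\to h$, and the weak arc $t'_g\to h'$.

Number the designs after 1 and 2 so that every gate precedes its arguments, using the order $b_g,b'_g,t_g,t'_g$ within a gate. This gives a network with $k\le2+4N+NW=O(N^3)$.

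*From an assignment to an allocation.* Fix an optimal assignment. Give the value 1 to designs 1 and 2 and to the representatives of true nodes. Give $1/G$ to the representatives of false nodes. Give the added designs of gate $g$ the same value as $b_g$, with one exception: if $g$ is a true OR gate and $h$ is false, give $G$ to $t'_g$, and give $1/G$ to $b'_g$ and $t_g$. In the exceptional case $h'$ is true, so the condition on the weak arc holds.

This vector $x$ satisfies the hypotheses of Lemma 4, and
$$|x|\le6NG+W\,\mathrm{opt}(\Phi)+NW/G\le3W\,\mathrm{opt}(\Phi).$$
Thus $2x$ is a witness for $\gamma=1$ and $X=6NW$. Our instance is the one supplied by Lemma 2 with these parameters.

*From an allocation to an assignment.* Let $p$ be an $A$-approximation. We may assume $A\le N$, since otherwise setting every input to true suffices. By Lemma 2, $Q(p)\ge1/(7AW\,\mathrm{opt}(\Phi))$. The proof of Lemma 3(i) shows that $Q(p)$ is finite. Now put $x=p/Q(p)$, so that
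$$Q(x)=1,\qquad |x|\le7AW\,\mathrm{opt}(\Phi).$$
Let $y_g$ be the least value of $x$ on the representatives of node $g$. Set an input $g$ to true exactly when $y_g\ge1/4$. At most $4|x|/W\le28A\cdot\mathrm{opt}(\Phi)$ inputs are then true.

Put $\theta_d=\frac14(1-\eta)^{-4d}$. Since $(1-\eta)^{4N}\ge1/2$, we have $\theta_d\le1/2$ for $d\le N$. We claim that, for $d\le N$, a node of height at most $d$ with $y_g\ge\theta_d$ is true. Here height is the length of a longest path to an input. The claim holds for inputs by definition. For gates it follows by induction from Lemma 3:

- At an AND gate, both arguments have $y$-value at least $(1-\eta)^2y_g\ge\theta_{d-1}$.
- At an OR gate with $x_{t'_g}\ge G$, the weak arc gives $y_{h'}\ge1/2\ge\theta_{d-1}$.
- At an OR gate with $x_{t'_g}<G$, follow the sequence $b_g,t'_g,b'_g,t_g,h$. Use part (iii) for the second step and part (ii) for the others. This gives $y_h\ge(1-\eta)^4y_g\ge\theta_{d-1}$.

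The output node has $y$-value at least $(1-\eta)x_2\ge1/2$, so it is true.

Finally, $28\cdot2^{(\log k)^{1-\varepsilon}}\le2^{(\log N)^{1-\varepsilon/2}}$ for large $N$, so the result of Dinur and Safra gives the second statement. □

**Remark 1.** The hardness persists if the algorithm may also choose the coupling of the given marginals. By the rearrangement inequality, the comonotone coupling minimizes $Ee^{-aJ_i+bJ_j}$ for all $a,b\ge0$, and hence maximizes every $R_{ij}$ in (2). An $A$-approximate choice of coupling and allocation therefore gives an $A$-approximation for the comonotone instance.

**Remark 2.** Writing the exponents $e(\omega)$ in binary is not the source of the hardness. Only $\omega_\pm$ have superpolynomial exponents, and they serve only to ensure regularity. If they are omitted and infinite pairwise rates are allowed, the same proof applies to maximizing $\Gamma$, with probabilities that are fractions of polynomial length.

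## 4. Dependence on the Number of Selected Designs

### 4.1 Numerical Procedures

In this subsection the instance is any regular one, and an evaluation of a pairwise rate function counts as one step.

Let $b=1/\Gamma(1,\dots,1)$. The vector $(b,\dots,b)$ is feasible. By (P1) and (P2), $R_{ij}(x_i,x_j)\le|x|R_{ij}(1,1)$. Hence $b\le C^*\le kb$. For $\varepsilon\in(0,1]$, define the grid
$$\mathcal G_\varepsilon=\{b(1+\varepsilon/k)^h:h\in\mathbb Z\}\cap[\varepsilon b/k,\ 6kb].$$
It has $O((k/\varepsilon)\log(k/\varepsilon))$ points. Rounding each coordinate upward separately can destroy feasibility, because the rates are not monotone. We round ratios instead.

**Lemma 5.** *There is a feasible $x\in\mathcal G_\varepsilon^k$ with $|x|\le e^{3\varepsilon}C^*$.*

**Proof.** Suppose that $x$ is feasible, $x'\ge x$, and every ratio $x'_v/x'_w$ lies between 1 and $x_v/x_w$. Then $x'$ is feasible. Indeed, for $x_v\ge x_w$, we can scale the pair by $x'_v/x_v\ge1$ and then raise the smaller coordinate to $x'_w$, so (P1) and (P2) apply.

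Start from a feasible $x$ with $|x|\le(1+\varepsilon)C^*$, and make two changes of this kind. First replace each $x_v$ by $\max(x_v,\varepsilon b/k)$. Now $|x|\le e^{2\varepsilon}C^*$, and each coordinate is at most $2kb$.

Next let $q=1+\varepsilon/k$ and sort the coordinates in decreasing order. Round the largest up to $b$ times a power of $q$, and round each of the $k-1$ consecutive ratios down to a nonnegative power of $q$. Every coordinate grows by a factor in $[1,q^k]\subseteq[1,e^\varepsilon]$ and lands in $\mathcal G_\varepsilon$. □

**Theorem 2.** *Consider regular instances with access to the pairwise rate functions.*

*(i) For $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximation can be found in $(k/\varepsilon)^{O(m)}$ steps.*

*(ii) In $k^{O(1)}$ steps one can construct a monotone circuit $\Phi$ such that any satisfying assignment with at most $A\cdot\mathrm{opt}(\Phi)$ true inputs yields a $41A$-approximation in $k^{O(1)}$ steps.*

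**Proof.** (i) Enumerate all values of $(x_i)_{i\in T}$ in $\mathcal G_{\varepsilon/5}^m$. For each, give every $j\in B$ the least grid value satisfying its $m$ constraints, if one exists. Normalize the cheapest feasible vector found. Lemma 5 and $e^{3\varepsilon/5}\le1+\varepsilon$ give the claim.

(ii) We use the argument of Jeavons and Cooper (1995) that arc consistency decides constraints closed under coordinatewise maxima. For each design $v$ and each $a\in\mathcal G_1$, let $D^0_{v,a}$ be the AND of $\lceil ka/b\rceil$ private inputs. For $v,w$ on opposite sides, say that the values $a$ of $v$ and $a'$ of $w$ are *compatible* if the pair has rate at least 1. Define
$$D^{t+1}_{v,a}=D^t_{v,a}\wedge\bigwedge_{w\text{ opposite to }v}\ \ \bigvee_{a'\text{ compatible with }a}D^t_{w,a'},$$
where an empty OR is false. These values can only decrease, so they are stable by round $\tau=k|\mathcal G_1|$. Let $\Phi=\bigwedge_v\bigvee_aD^\tau_{v,a}$, with constants eliminated and gates made binary.

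A feasible grid vector survives every round if its private inputs are true. Since $ka/b\ge1$, Lemma 5 gives $\mathrm{opt}(\Phi)\le2e^3kC^*/b$.

Conversely, given a satisfying assignment, let $x_v$ be the largest surviving value of $v$. Suppose $x_v\ge x_w$ for a pair on opposite sides. By stability, $x_v$ is compatible with a surviving value $a'\le x_w$ of $w$. By (P2) it is compatible with $x_w$. Hence $x$ is feasible. At least $k|x|/b$ inputs are true, so $|x|\le2e^3AC^*\le41AC^*$. □

For $m=1$, part (i) is polynomial in $k/\varepsilon$. It does not need the assumption on the shape of the rate functions that XJF use to invert them numerically.

### 4.2 A Lower Bound on the Exponent

ETH is the hypothesis that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. In the *multicolored clique* problem, a graph on $\{1,\dots,N\}$ has its vertices divided into $m$ nonempty color classes, and we ask for a clique with one vertex of each color. Under ETH, this problem has no algorithm with running time $f(m)N^{o(m)}$ for any computable $f$ (Chen et al. 2006; Cygan et al. 2015, Chapter 14). We may assume $N\ge100$.

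We use the standard relation between dense subgraphs and small unions. Let $E_\ell$ be the set of edges at vertex $\ell$, padded with private elements to have size $N$. Let $U\le N^2$ be the total number of elements, and put
$$\nu=\min\big\{|E_{\ell_1}\cup\dots\cup E_{\ell_m}|:\ \ell_i\text{ has color }i\big\}.$$
A multicolored clique exists exactly when $\nu=mN-\binom m2$.

Set $\delta=N^{-8}$, $\kappa=N^{-15}$, and $W=10m/(\kappa\delta)$. Let $T=\{1,\dots,m\}$, and let $B$ contain $W$ copies of each element. For $i\in T$, $j\in B$, and a vertex $\ell$, define
$$\phi_{i,2\ell}=\mathbf 1\{\ell\text{ does not have color }i\},\qquad \psi_{j,2\ell}=\mathbf 1\{j\text{ is a copy of an element of }E_\ell\}.$$
For odd $h$, put $\phi_{ih}=\psi_{jh}=0$. The priced table is as follows.

| Scenario | $J_i$ for $i\in T$ | $J_j$ for $j\in B$ | Price |
|---|---|---|---|
| $\omega_h$, $1\le h\le2N+1$ | $(1-\delta\phi_{ih})/(\kappa h)$ | $-(1-\delta\psi_{jh})\lfloor h^2/4\rfloor/h$ | $0$ |
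| $\omega'_h$, $0\le h\le N$ | $-(h+\frac12)$ | $-(N+\frac12)$ | $h(h+1)$ |

Every output is nonincreasing along $\omega_1,\dots,\omega_{2N+1},\omega'_0,\dots,\omega'_N$. Indeed, $h/(h+1)\le1-\delta$, and successive values of $\lfloor h^2/4\rfloor/h$ increase by at least $1/8$, while their perturbations are at most $\delta N$. The table is therefore comonotone.

In this table, giving design $i$ a sample size near $\ell^{-2}$ amounts to choosing vertex $\ell$. That choice forces a small amount of extra sampling on the copies of the elements of $E_\ell$. The next two lemmas, proved in the Appendix, make this precise.

**Lemma 6.** *There is a vector $x$ with $\min_vx_v\ge\kappa$ and $|x|\le\kappa W(U+\delta(\nu+0.1))$ such that $Q_\gamma(x)\ge1-2\gamma$ for all $\gamma\ge0$.*

**Lemma 7.** *If $Q(x)\ge1$, then $|x|\ge\kappa W(U+\delta(\nu-0.1))$.*

**Theorem 3.** *Under ETH, no algorithm that is given a regular comonotone table instance $I$ and $\varepsilon\in(0,1]$ finds a $(1+\varepsilon)$-approximation in time $f(m)(|I|/\varepsilon)^{o(m)}$. Here $|I|$ is the input length and $f$ is any computable function.*

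**Proof.** Put $\varepsilon=\gamma=\delta/(100N^2)$ and $X=N^{20}$. For the vector $x$ of Lemma 6, $x/(1-2\gamma)$ is a witness. Lemma 2 gives a regular comonotone instance of length $N^{O(1)}$ with $m$ top designs.

Let $p$ be a $(1+\varepsilon)$-approximation. Since $2/X\le\varepsilon$, Lemma 2 gives
$$\frac1{Q(p)}\le\frac{(1+\varepsilon)|x|}{(1-\varepsilon)(1-2\varepsilon)}\le(1+5\varepsilon)|x|\le\kappa W\big(U+\delta(\nu+0.2)\big).$$
The last step uses $U+\delta(\nu+0.1)\le2N^2$. The scenario $\omega'_N$ shows that $Q(p)$ is finite, and Lemma 7 applied to $p/Q(p)$ gives
$$\frac1{Q(p)}\ge\kappa W\big(U+\delta(\nu-0.1)\big).$$
Thus $Q(p)$, which is computable in polynomial time, determines the integer $\nu$. An algorithm with the stated running time would solve multicolored clique in time $f(m)N^{o(m)}$. □

## 5. Conclusions

Under general dependent sampling, the tractability of selecting the best design rests on the fact that one design takes part in every relevant comparison. For the best $m$ designs, a search over $m$ variables suffices, and under ETH the resulting exponent is optimal up to a constant factor. When $m$ is unrestricted, even a very coarse approximation is NP-hard, although the independent case and the nonnegatively correlated Gaussian case are convex. Unless P = NP, efficient constant-factor guarantees for subset selection with common random numbers therefore need distributional restrictions beyond the assumptions of XJF.

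## Appendix

**Proof of Lemma 4.** Fix $v<w$ on opposite sides and a deviation of price less than $1/2$. Divide $Y_v$ and $Y_w$ by $L^w$. It suffices to show that $\bar Y_v+\bar Y_w\ge\eta/4$ in these units, because $\eta L^w/4>1$.

Write $a=a_{vw}$. In every scenario $Y_v\ge-2/L$. Except for $\omega_0$ when $(v,w)=(1,2)$, every scenario is of one of three types:

1. It is $\omega_z$ with $z\ge w$ on the side of $w$. Then $Y_w=-1$ and $Y_v\ge a$.
2. It is $\omega_*$, and $w\in T$. Then $Y_w=-2$ and $Y_v\ge L\ge a+1$.
3. It has $Y_w\ge M$.

First let $(v,w)=(1,2)$. The sample sizes are equal, so $\bar Y_v+\bar Y_w=E_\alpha(Y_v+Y_w)$. The integrand is at least $-1$ at $\omega_0$. It is at least 2 elsewhere, since $a=3G^2$. The price bound gives $\alpha(\omega_0)<1/2$, so the expectation is at least $1/2$.

For any other pair, put $r_v=s/x_v$ and $r_w=s/x_w$. Both lie in $[G^{-2},1]$. Let $q$ be the $\alpha$-mass of type 3, and let $f$ be the total weight of type 2 in $\bar Y_w$. Then $f\le1$, and the price bound gives $fx_w<1/2$. Also,
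$$\bar Y_w\ge-1-f+r_wqM,\qquad \bar Y_v\ge r_v(1-q)a-2/L.$$
Since $r_wM\ge3G^2\ge r_va$, adding these inequalities yields
$$\bar Y_v+\bar Y_w\ge r_va-1-f-2/L. \tag{5}$$
We consider the possible arcs in turn.

- If there is no arc, then $r_va\ge3$ and $f\le1$.
- If the arc is weak, then $r_va\ge2$ and $f=0$.
- If the arc is strong, and either $w\in B$ or $x_w=G$, then $r_va=1+\eta$ and $f<\eta/2$.

In each case the right side of (5) is at least $\eta/2-2/L\ge\eta/4$.

The remaining case is a strong arc with $x_v=x_w$. Here $\bar Y_v+\bar Y_w=E_\alpha(Y_v+Y_w)$, and all three types have $Y_v+Y_w\ge\eta$. □

**Proof of Lemma 6.** Choose $\ell_1,\dots,\ell_m$ attaining $\nu$. Set $x_i=\ell_i^{-2}$ for $i\in T$. For $j\in B$ set $x_j=\kappa y_j$, where $y_j=1+\delta$ if $j$ is a copy of an element of $\bigcup_iE_{\ell_i}$, and $y_j=1$ otherwise. Then
$$|x|\le m+\kappa W(U+\delta\nu)=\kappa W\big(U+\delta(\nu+0.1)\big).$$

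Fix $(i,j)$, and write $\ell=\ell_i$ and $r=x_j/x_i=\kappa y_j\ell^2\le2\kappa N^2$. Every deviation satisfies
$$\bar J_i-\bar J_j=E_\alpha(rJ_i-J_j)+(1-r)E_\beta J_i. \tag{6}$$
We claim that, in every scenario,
$$rJ_i-J_j\ge\ell\qquad\text{and}\qquad c\ge-2\ell J_i-\ell^2. \tag{7}$$

At $\omega'_h$, the first inequality follows from $rJ_i-J_j\ge(1-r)(N+\frac12)\ge N$. The second is equivalent to $(h-\ell)(h+1-\ell)\ge0$, which holds for integers.

At $\omega_h$, the second inequality holds because $J_i>0$. For the first, we have
$$h(rJ_i-J_j-\ell)=(\ell-\lfloor h/2\rfloor)(\ell-\lceil h/2\rceil)+(y_j-1)\ell^2-\delta\big(\phi_{ih}y_j\ell^2+\psi_{jh}\lfloor h^2/4\rfloor\big).$$
For odd $h$, the last term vanishes and the others are nonnegative. For even $h\ne2\ell$, the right side is at least $1-3\delta N^2>0$. For $h=2\ell$, we have $\phi_{ih}=0$, and the right side equals $\ell^2(y_j-1-\delta\psi_{jh})\ge0$. This proves (7).

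If $\bar J_i\le\bar J_j+\gamma$, then (6) and (7) give $-(1-r)E_\beta J_i\ge\ell-\gamma$. The price is therefore at least
$$x_i(1-r)E_\beta c\ \ge\ \ell^{-2}\big(2\ell(\ell-\gamma)-\ell^2\big)\ \ge\ 1-2\gamma.\qquad\square$$

**Proof of Lemma 7.** Write $y_j=x_j/\kappa$ for $j\in B$, and call $j$ *cheap* if $y_j<1+\delta$. If no design is cheap, the claim follows from $\nu\le U$. Otherwise fix a cheap $j$ and any $i\in T$.

*Step 1: a lower bound on $y_j$.* The deviation $\alpha=\beta=\omega'_N$ ties the pair at price $N(N+1)\max(x_i,x_j)$. Since $x_j<2\kappa$, this forces $x_i\ge1/(N(N+1))$. Put $r=x_j/x_i$ and $\xi=\sqrt{y_j/x_i}$. Then (6) applies, and
$$r=\kappa\xi^2\le2\kappa N^2,\qquad \xi^2\le(1+\delta)N(N+1)\le(1-r)^2(N+\tfrac12)^2.$$
Define
$$d=\min_h\big(rJ_i-J_j\big)(\omega_h)=\min_{1\le h\le2N+1}\frac{\xi^2(1-\delta\phi_{ih})+\lfloor h^2/4\rfloor(1-\delta\psi_{jh})}{h}>0,$$
and put $\Delta=1-d/\xi$. Let $\theta=\xi-\lfloor\xi\rfloor$. The choice $h=2\lfloor\xi\rfloor+1$ gives
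$$\Delta\ge\frac{\theta(1-\theta)}{(2\lfloor\xi\rfloor+1)\xi}\ge0. \tag{8}$$
In particular, $u=d/(1-r)$ is at most $N+\frac12$.

There is a distribution $\beta$ with $E_\beta J_i\le-u$ and $E_\beta c\le u^2$. If $u\le\frac12$, take $\omega'_0$. If $u\in[h-\frac12,h+\frac12]$ with $1\le h\le N$, mix $\omega'_{h-1}$ and $\omega'_h$ to have mean $-u$. The mean price is then $2hu-h^2\le u^2$.

Take $\alpha$ to be the free scenario attaining $d$. By (6), this deviation has $\bar J_i\le\bar J_j$. Its price is at most $x_id^2/(1-r)$, which must be at least 1. Since $y_j=x_i\xi^2$ and $0\le\Delta<1$, we obtain
$$y_j\ge\frac{1-r}{(1-\Delta)^2}\ge1+2\Delta-3r. \tag{9}$$

*Step 2: $x_i$ determines a vertex.* Since $j$ is cheap and $3r\le\delta$, (9) gives $\Delta\le\delta$ and $|y_j-1|\le\delta$. Put $\zeta=5N^2\delta$. If $\xi<1$, then (8) gives $1-\xi\le\delta$. If $\xi\ge1$, it gives
$$\min(\theta,1-\theta)\le2\theta(1-\theta)\le\delta(2N+1)^2\le\zeta.$$
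In both cases $\xi$ is within $\zeta$ of an integer $\ell\in\{1,\dots,N\}$. Moreover, $|x_i^{-1/2}-\xi|\le\delta\xi$. Hence $\ell$ is the integer nearest to $x_i^{-1/2}$, and does not depend on which cheap $j$ was chosen. Denote it by $\ell_i$.

*Step 3: counting.* Take $h=2\ell$ in the definition of $d$, and write $\phi=\phi_{i,2\ell}$ and $\psi=\psi_{j,2\ell}$. Then
$$2\Delta\ge\delta\Big(\phi\frac\xi\ell+\psi\frac\ell\xi\Big)-\frac{(\xi-\ell)^2}{\ell\xi}\ge\delta(\phi+\psi)(1-\zeta)-2\zeta^2.$$
For $N\ge100$ we have $2\delta\zeta+2\zeta^2+3r\le\delta/(10N^2)$. Hence (9) yields
$$y_j\ge1+\delta\max_{i\in T}\max\big(\phi_{i,2\ell_i},\psi_{j,2\ell_i}\big)-\frac{\delta}{10N^2}.$$
This inequality also holds, trivially, when $j$ is not cheap.

If some $\ell_i$ does not have color $i$, the maximum equals 1 for every $j$. Otherwise it equals 1 for every copy of an element of $\bigcup_iE_{\ell_i}$. In either case it equals 1 for at least $W\nu$ designs. Summing over the $WU$ designs in $B$, and using $U\le N^2$, gives $\sum_jy_j\ge W(U+\delta(\nu-0.1))$. □

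## References

Alekhnovich, M., S. Buss, S. Moran, T. Pitassi. 2001. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic* **66** 171–191.

Chen, C.H., D. He, M. Fu, L.H. Lee. 2008. Efficient simulation budget allocation for selecting an optimal subset. *INFORMS Journal on Computing* **20** 579–595.

Chen, J., X. Huang, I.A. Kanj, G. Xia. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* **72** 1346–1367.

Cygan, M., F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh. 2015. *Parameterized Algorithms*. Springer.

Dai, L., C.H. Chen. 1997. Rates of convergence of ordinal comparison for dependent discrete event dynamic systems. *Journal of Optimization Theory and Applications* **94** 29–54.

Dinur, I., S. Safra. 2004. On the hardness of approximating label-cover. *Information Processing Letters* **89** 247–254.

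Fu, M.C., J.Q. Hu, C.H. Chen, X. Xiong. 2007. Simulation allocation for determining the best design in the presence of correlated sampling. *INFORMS Journal on Computing* **19** 101–111.

Gao, S., W. Chen. 2015. A note on the subset selection for simulation optimization. *Proceedings of the Winter Simulation Conference*.

Glynn, P., S. Juneja. 2004. A large deviations perspective on ordinal optimization. *Proceedings of the Winter Simulation Conference* 577–585.

Jeavons, P.G., M.C. Cooper. 1995. Tractable constraints on ordered domains. *Artificial Intelligence* **79** 327–339.

Xiong, X., S. Juneja, M.C. Fu. Asymptotically optimal simulation allocation under dependent sampling. Manuscript.

Zhang, G., Y. Peng, J. Zhang, E. Zhou. 2023. Asymptotically optimal sampling policy for selecting top-m alternatives. *INFORMS Journal on Computing* **35**(6).
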